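# How Close Can Spherical Constrained Quadratic Minimization Come to the Hard Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic minimization problem over a ball in $\mathbb R^n$ avoids the hard case if its linear term has a nonzero projection on the lowest eigenspace. This paper studies how small the length $\mu$ of this projection can be. Along a real line of data through an instance with a simple least eigenvalue, $\mu$ can vanish to order $n(n+1)/2$, and to no higher finite order. Hence the classical separation bound has exactly the optimal exponent over a real number field that depends on $n$.

For integer data bounded by $H\ge1$ with at most $d$ nonzero entries per row, where $d$ lies between an absolute constant and $n$, the least nonzero $\mu$ is $(dH)^{-\Theta(n^2)}$. In the worst case over this class, the eigenvector perturbation of Chen and Gao must be equally small to approximate a minimizer, and their bisection needs $\Theta(n^2\log(dH))$ steps at fixed tolerance. As a by-product, the least possible gap between distinct eigenvalues of an $n$-vertex graph is $n^{-\Theta(n^2)}$. The best constants in the exponents over the integers remain open.

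**Keywords:** trust region subproblem; hard case; perturbation method; separation bounds; eigenvalue gaps

**AMS Subject Classification:** 90C20; 90C26; 15B36; 14H50

## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric with $n\ge2$, let $f\in\mathbb R^n$ and $r>0$. The subject of this paper is the trust region subproblem
$$(\mathcal P)\qquad \min\ x^TQx-2f^Tx\quad\text{s.t.}\quad \|x\|\le r .$$
Let $\lambda_1$ be the least eigenvalue of $Q$. We call the length $\mu$ of the projection of $f$ on its eigenspace the *margin*. The hard case of Moré and Sorensen [12] can occur only if $\mu=0$. A small positive margin also slows algorithms down, and it enters the complexity bounds of first-order methods [4].

Chen and Gao [5] give an existence condition that identifies the hard case. When the condition fails, they replace $f$ by $f+\alpha U_1$, where $U_1$ is a lowest eigenvector. They then solve the one-dimensional dual problem by bisection. Their test problems are drawn with integer entries in $[-100,100]$ and $500\le n\le5000$. They use $\alpha=10^{-3}$ or $10^{-4}$ and report averages of fewer than 45 bisection steps.

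Their rule for choosing $\alpha$ involves the eigenvalue gap, and their existence test requires distinguishing $\mu=0$ from $\mu>0$. It is natural to ask what can be guaranteed from the size of the data alone.

Separation bounds for algebraic numbers give one guarantee [10], and they underlie the polynomial-time result of Vavasis and Zippel [13]. For fixed $n$ and integer entries bounded by $H$, they give
$$\mu=0\quad\text{or}\quad \mu\ge c_nH^{1-N},\qquad N=\frac{n(n+1)}2 .\tag{1}$$
The exponent is quadratic in $n$, whereas for linear systems it is linear.

The closest examples we know are those of Abrams, Landau, Pommersheim and Srivastava [1]. Building on Mignotte's polynomials [11], they construct integer matrices with eigenvalue gap $H^{-n^2/16+o(n^2)}$ and 0–1 matrices with gap $2^{-n^2/64+o(n^2)}$. These matrices are not symmetric, so they do not give instances of $(\mathcal P)$.

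Our purpose is to show that the quadratic exponent is real, even for symmetric matrices with a well separated least eigenvalue. Section 2 records the separation bounds. Section 3 proves that the exponent $N$ is attained exactly along a real line of data, and over a number field. Section 4 treats integer data. It finds the order of the exponent jointly in $n$, $H$ and the sparsity, and attains (1) up to a factor $2+o(1)$ in the exponent. Sections 5 and 6 give the consequences for the perturbation method, for eigenvalue gaps and for the algorithm of [5]. Two explicit examples and some remarks close the paper.

## 2. Canonical dual problem

Let $\lambda_1=\dots=\lambda_k<\lambda_{k+1}\le\dots\le\lambda_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $U_i$. Put $\hat f_i=U_i^Tf$ and
$$\mu^2=\sum_{i\le k}\hat f_i^2,\qquad \xi=\sum_{i>k}\frac{\hat f_i}{\lambda_i-\lambda_1}U_i .$$
The dual function is $P^d(\sigma)=-f^T(Q+\sigma I)^{-1}f-r^2\sigma$. In terms of $\tau=\sigma+\lambda_1>0$, its derivative is
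$$\psi(\sigma)=\frac{\mu^2}{\tau^2}+\sum_{i>k}\frac{\hat f_i^2}{(\lambda_i-\lambda_1+\tau)^2}-r^2 .\tag{2}$$

We use the following facts from [5, 12]. The function $\psi$ has a zero $\bar\sigma>-\lambda_1$ if and only if $\mu\ne0$ or $\|\xi\|>r$. This is the *existence condition*. Suppose that $\lambda_1<0$. If the condition holds, $(Q+\bar\sigma I)^{-1}f$ is the unique global minimizer. If it fails, we are in the *hard case*. The global minimizers are then the vectors $\xi+v$ of norm $r$ with $Qv=\lambda_1v$.

Let $\mathcal I(n,d,H)$ be the class of instances in which $r$ and the entries of $Q$ and $f$ are integers of modulus at most $H$, and each row of $Q$ has at most $d$ nonzero entries. The *house* of an algebraic integer is the largest modulus of its conjugates. The next bounds follow from a standard argument.

**Proposition 2.1 (Separation).**

(a) In $\mathcal I(n,d,H)$, a nonzero margin is at least $(2dH)^{-n^2}$. Distinct eigenvalues differ by at least $(2dH)^{-n^2/2}$.

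(b) Let $K\subset\mathbb R$ be a number field of degree $D$. If the entries of $Q$ and $f$ are algebraic integers of $K$ with house at most $H\ge1$, then a nonzero margin is at least $c_{n,K}H^{1-DN}$.

(c) Let $\mu(t)$ be the margin of the real data $(Q_0+tQ_1,f_0+tf_1)$, where the least eigenvalue of $Q_0$ is simple. Near $t=0$, either $\mu(t)\equiv0$ or $\mu(t)\ge c|t|^N$ for some $c>0$.

*Proof.* Let $\nu_1,\dots,\nu_q$ be the distinct eigenvalues on whose eigenspaces $f$ has a nonzero projection. Let $w_1,\dots,w_q$ be the squared lengths of these projections. Vandermonde's formula gives
$$\Delta_q:=\det(f^TQ^{i+j}f)_{0\le i,j<q}=\prod_jw_j\prod_{i<j}(\nu_i-\nu_j)^2 .$$
This is an integer polynomial of degree $q(q+1)\le2N$ in the data. If $\mu\ne0$, then
$$0<\Delta_q\le\mu^2\|f\|^{2(q-1)}(2\|Q\|)^{q(q-1)} .\tag{3}$$

For (a), use $\Delta_q\ge1$, $\|Q\|\le dH$ and $\|f\|\le\sqrt nH\le(2H)^{n/2}$. The gap bound holds because the minimal polynomial of $Q$ has a nonzero integer discriminant.

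For (b), the field norm of $\Delta_q$ is a nonzero integer and each conjugate is $O(H^{q(q+1)})$. Thus $\Delta_q\ge cH^{-(D-1)q(q+1)}$, and (3) gives the claim.

For (c), let $q$ be the largest value taken on the line. Then $\Delta_q(t)$ is a nonzero polynomial of degree at most $2N$, and $\mu(t)^2$ is analytic near $0$. If $\mu\not\equiv0$, then (3) applies for all small $t\ne0$. ∎

## 3. Existence condition along a line

Along the direction $(0,U_1)$ used in [5], the margin grows to first order. Once the matrix moves too, the worst order allowed by Proposition 2.1 occurs.

**Theorem 3.1 (Exact Order).** For every $n\ge2$ there are symmetric matrices $Q_0,Q_1$ and vectors $f_0,f_1$, with real algebraic entries, that have the following properties. The instance $(Q_0,f_0)$ with $r=1$ is in the hard case, its least eigenvalue is simple, and $\|\xi\|<1/2$. The margin of $(Q_0+tQ_1,f_0+tf_1)$ satisfies
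$$\mu(t)\asymp|t|^{n(n+1)/2}\qquad(t\to0).$$

We first construct the curve $\det(\lambda I-Q_0-tQ_1)=0$, together with a function on it whose zeros all coincide. The matrices are recovered afterwards.

The recovery step is the classical passage from a contact curve to a symmetric determinantal representation; see [6, 7], and [9] for real contact points. Opening nodes while matching prescribed orders is a standard method in the study of differentials; see [3]. What has to be shown here is that all the contact can be put at one point of the lowest branch while the representation stays definite.

*Proof.* **Step 1: smoothing $n$ lines.** Choose real lines $\ell_i=\lambda-a_it-b_i$ with distinct slopes and $b_1<\dots<b_n$. Choose them so that the abscissae $t_{ij}=t_{ji}$ of their $\binom n2$ crossings are distinct. These abscissae are nonzero. For small real parameters $e=(e_{ij})_{i>j}$, put
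$$\chi(t,\lambda)=\prod_i\ell_i-\sum_{i>j}e_{ij}\prod_{l\ne i,j}\ell_l ,$$
and let $\Gamma$ be the complex projective curve $\chi=0$. We write $\chi_\lambda=\partial\chi/\partial\lambda$.

Fix a small $\rho>0$, so that the discs $|t-t_{ij}|\le3\rho$ are disjoint and avoid $0$. Let $T_i$ be the Riemann sphere with the discs $|t-t_{ij}|<\rho$, $j\ne i$, removed. For small $e$, the implicit function theorem gives a sheet $X_i\subset\Gamma$ over $T_i$ close to the line $\ell_i=0$. Uniformly on this sheet,
$$\chi_\lambda=(1+o(1))\prod_{j\ne i}(a_i-a_j)(t-t_{ij})\qquad(e\to0).\tag{4}$$

Over $|t-t_{ij}|<3\rho$, two roots $\lambda$ lie near the lines $i$ and $j$. Their squared difference is holomorphic in $(t,e)$. By Weierstrass preparation it equals
$$u(t,e)^2\big((t-t'_{ij})^2+\varepsilon_{ij}\big).$$
Here $u$, $t'_{ij}$ and $\varepsilon_{ij}$ are analytic and are real for real arguments. At $e=0$ they equal $a_i-a_j$, $t_{ij}$ and $0$.

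If only $e_{ij}$ is nonzero, then $\varepsilon_{ij}=4e_{ij}/(a_i-a_j)^2$. All the other $\varepsilon$'s then vanish, because $\Gamma$ is a union of a conic and lines and the other crossings persist. Hence $e\mapsto\varepsilon$ is a local diffeomorphism. From now on we use small **positive** $\varepsilon_{ij}$ as parameters.

The part $Y_{ij}$ of $\Gamma$ near the crossing is the annulus
$$w^2=(t-t'_{ij})^2+\varepsilon_{ij},\qquad|t-t_{ij}|<3\rho ,$$
where $w\approx t-t_{ij}$ on $X_i$. It has the coordinate $\zeta=t-t'_{ij}+w$, with $t-t'_{ij}=(\zeta-\varepsilon_{ij}/\zeta)/2$. The circle $|\zeta|=4\rho$ lies in $X_i$, and the circle $|\zeta|=\varepsilon_{ij}/(4\rho)$ lies in $X_j$. The real arc $w>0$ joins these circles, and $\chi_\lambda\ne0$ on it.

The sets $X_i$ and $Y_{ij}$ cover $\Gamma$. Thus $\Gamma$ is smooth, of genus $\binom{n-1}2$, and $dt/\chi_\lambda$ is holomorphic on its affine part.

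**Step 2: a differential with odd periods.** Define integers $m_{ij}=-m_{ji}$ by
$$m_{ij}=1\quad(i>j\ge2),\qquad m_{i1}=2(n-i)+3\quad(i\ge2).$$
They are odd, and positive for $i>j$. Put $o_1=2N$ and $o_i=0$ for $i\ge2$. Direct summation gives $o_i+\sum_{j\ne i}m_{ij}=n+1$ for every $i$. Hence each function
$$g_i^0(t)=t^{o_i}\prod_{j\ne i}(t-t_{ij})^{m_{ij}}$$
has a pole of order $n+1$ at infinity.

Let $p_i\in X_i$ be the point over $t=0$. For a real polynomial $R$ of degree at most $n-1$, the differential
$$\omega=\frac{R(t,\lambda)\,dt}{t\,\chi_\lambda}$$
has at most simple poles, at the points $p_i$ and at infinity. We impose the conditions
$$\operatorname{res}_{p_i}\omega=o_i,\qquad \frac1{2\pi\sqrt{-1}}\oint_{X_i,\ |t-t_{ij}|=2\rho}\omega=m_{ij}\quad(i>j).\tag{5}$$
This is a real linear system of $N$ equations in the $N$ coefficients of $R$. It depends continuously on $e$, also at $e=0$.

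The system is nonsingular at $e=0$. Indeed, $\omega$ then has at most simple poles at the crossings, with opposite residues on the two lines. A solution of the homogeneous system therefore has at most one simple pole on each line, so it vanishes there. Thus $R$ vanishes on $n$ lines, and $R=0$. Consequently (5) has a solution that is bounded and continuous for small $e$.

By Cauchy's theorem on $Y_{ij}$, the period conditions also hold for $i<j$. So $\omega-d\log g_i^0$ has no periods on $X_i$ and no residue at $p_i$, and hence no residue at infinity. It equals $d\varphi_i$ for a holomorphic function $\varphi_i$ with $\varphi_i(\infty)=0$. This function is real at real points, uniformly bounded, and continuous in $\varepsilon$.

Put $g_i=\pm g_i^0\exp\varphi_i$. Since the $m_{ij}$ are odd, (4) lets us choose the sign so that
$$g_i/\chi_\lambda>0\quad\text{at all finite real points of }X_i\text{ other than }p_1 .\tag{6}$$

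**Step 3: gluing.** Let $i>j$. Since $m_{ij}$ is an integer, $g_i$ extends to a holomorphic function without zeros on $Y_{ij}$, with $d\log g_i=\omega$. At the other end of $Y_{ij}$ it equals $\kappa_{ij}g_j$ for a constant $\kappa_{ij}$. Along the real arc $w>0$, the function $g_i/\chi_\lambda$ is real, finite and nonzero. So (6) gives $\kappa_{ij}>0$.

The mean of $\log|g_i|$ over the circle $|\zeta|=s$ is $m_{ij}\log s$ plus a constant. Comparing the two circles of Step 1, we obtain
$$\log\kappa_{ij}=m_{ij}\log\varepsilon_{ij}+\beta_{ij}(\varepsilon),$$
where $\beta_{ij}$ is continuous and $|\beta_{ij}|\le\beta$ for a constant $\beta$.

For large $\Lambda$, the cube $|\theta_{ij}+(i-j)\Lambda/m_{ij}|\le\beta$ corresponds to admissible parameters $\varepsilon_{ij}=\exp\theta_{ij}$. The map
$$\theta_{ij}\longmapsto-\frac{(i-j)\Lambda+\beta_{ij}(\exp\theta)}{m_{ij}}$$
sends this cube into itself. At a fixed point, which exists by Brouwer's theorem, $\kappa_{ij}=\exp((j-i)\Lambda)$ for all $i>j$.

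The functions $\exp(j\Lambda)g_j$, $1\le j\le n$, now glue to a meromorphic function $g$ on $\Gamma$. It is holomorphic on the affine part, is $O(|t|^{n+1})$ at infinity, and vanishes to order $2N$ at $p_1$.

**Step 4: the matrices.** Put $F=g/\chi_\lambda$, so that $F=O(|t|^2)$ at infinity. Consider the meromorphic functions on $\Gamma$ that vanish at the $n$ points at infinity and have no pole except one of order at most $N$ at $p_1$. By the Riemann–Roch theorem, they form a space of dimension at least
$$N-n+1-\binom{n-1}2=n .$$
This space is stable under complex conjugation. Let $V$ be its real part.

Write $\operatorname{Tr}$ for the sum over the $n$ points above a given $t$. For $s,s'\in V$, the differentials $ss'F\,dt$, $\lambda ss'F\,dt$ and $sF\,dt$ are holomorphic on the affine curve, so their traces are entire. Their growth shows that $\operatorname{Tr}(ss'F)$ is constant, and that $\operatorname{Tr}(\lambda ss'F)$ and $\operatorname{Tr}(sF)$ are affine in $t$.

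For small real $t\ne0$, the points $p_j(t)\in X_j$ above $t$ are real, and $F(p_j(t))>0$ by (6). Hence $\operatorname{Tr}(ss'F)$ is an inner product on $V$. Choose orthonormal functions $s_1,\dots,s_n$ and define
$$Q_0+tQ_1=\big(\operatorname{Tr}(\lambda s_as_bF)\big)_{a,b},\qquad f_0+tf_1=\big(\operatorname{Tr}(s_aF)\big)_a .$$
For such $t$, the matrix $U$ with entries $U_{aj}=s_a(p_j(t))\sqrt{F(p_j(t))}$ is orthogonal, and
$$Q_0+tQ_1=U\operatorname{diag}\big(\lambda(p_j(t))\big)U^T,\qquad U^T(f_0+tf_1)=\Big(\sqrt{F(p_j(t))}\Big)_j .$$

The eigenvalues are close to $b_1<\dots<b_n$. So the least one is simple, also at $t=0$, and belongs to $p_1(t)$. Therefore $\mu(t)^2=F(p_1(t))\asymp t^{2N}$. Subtracting a multiple of $I$ from $Q_0$ and scaling $f_0,f_1$ gives $\lambda_1<0$ and $\|\xi\|<1/2$.

Finally, these properties of the entries are expressed by a first-order formula over ordered fields with rational coefficients. By Tarski's transfer principle, it has a real algebraic solution. ∎

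**Corollary 3.2.** Let $K\subset\mathbb R$ be a number field of degree $D$ that contains the entries in Theorem 3.1. As $H\to\infty$, the least nonzero margin over algebraic integer data from $K$ of house at most $H$ is $\Theta_{n,K}(H^{1-DN})$.

*Proof.* The lower bound is Proposition 2.1(b). For the upper bound, clear the denominators in Theorem 3.1. For every large integer $T$, the pigeonhole principle gives a nonzero algebraic integer $a\in K$ of house $O(T)$ with $|a|=O(T^{1-D})$. The data $(TQ_0+aQ_1,\,Tf_0+af_1)$ have house $O(T)$. Their margin is $T\mu(a/T)$, which is nonzero and $O(T^{1-DN})$. ∎

## 4. Existence condition for integer data

**Theorem 4.1 (Integer Data).** There are absolute constants $c>0$ and $d_0$ with the following property. For all integers $H\ge1$ and $d_0\le d\le n$, the class $\mathcal I(n,d,H)$ contains an instance in which $r=1$, $f$ is a coordinate vector, and
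$$\lambda_1<0,\qquad\lambda_2-\lambda_1\ge\frac{\|Q\|}{120},\qquad\|\xi\|\le\frac12,\qquad0<\mu\le(dH)^{-cn^2}.$$

Removing $\hat f_1U_1$ from $f$ puts this instance in the hard case. In the rest of the paper, $c$ is decreased and $d_0$ is increased as needed.

As in [1, 11], the idea is to raise an exponentially small number to a power of order $n$. We do this with a positive definite form, so that it happens at the least eigenvalue. Large entries are then removed with Hadamard matrices. An analogous gain of $\log n$ for inverses of 0–1 matrices is due to Alon and Vũ [2].

**Lemma 4.2.** Suppose that $y_{m+1}=0$ and
$$y_j=\eta(y_{j-1}+\beta_jy_j+y_{j+1})\qquad(1\le j\le m),\tag{7}$$
where $|\beta_j|\le2$ and $0<|\eta|\le1/(6m)$. Then $y_j=\eta^jy_0/\pi_j$ with $1-3m|\eta|\le\pi_j\le\exp(3m|\eta|)$.

*Proof.* Put $q_{m+1}=0$ and $q_j=\eta/(1-\eta\beta_j-\eta q_{j+1})$. Downward induction gives $|q_j|\le1$ and $y_j=q_jy_{j-1}$. Each denominator is within $3|\eta|$ of $1$. ∎

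For integers $h\ge3$ and $m\ge1$, take the $\nu=3m+1$ variables $x_0=y_0$ and $x_j,y_j,z_j$, $1\le j\le m$. Let $A$ be the matrix of the form
$$\sum_{j=1}^m(x_{j-1}-hx_j)^2+x_m^2+h^2\sum_{j=1}^m\big[(z_j-y_{j-1}-y_j)^2+y_j^2\big].\tag{8}$$

**Lemma 4.3.** The least eigenvalue $\theta$ of $A$ lies in $(0,h^{-2m}]$, and the next one is at least $\theta+h^2/7$. The lowest unit eigenvector can be chosen with $y_0>0$. It satisfies (7) with
$$\eta=\frac{\kappa}{(1-\kappa)^2}\le h^{-2m},\qquad\kappa=\frac\theta{h^2}.$$
Uniformly in $m$, both $y_j$ (for $j\le m$) and $z_{j+1}$ (for $j<m$) equal $(2^{-1/2}+O(1/h))\eta^j$.

*Proof.* The form vanishes only at $0$. The test vector with $x_j=h^{-j}$, $y_0=z_1=1$ and all other entries zero gives $\theta\le h^{-2m}$.

Put $s_j=z_j-y_{j-1}-y_j$, and let $x,y,z,s$ denote the vectors with indices $1,\dots,m$. On the hyperplane $y_0=0$, the first sum in (8) is at least $(h-1)^2\|x\|^2$, and $\|z\|^2\le5(\|s\|^2+\|y\|^2)$. So the form is at least $h^2/6$ on unit vectors of this hyperplane. This gives the gap, and shows that $y_0\ne0$ for the lowest eigenvector.

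The rows $z_j$ and $y_j$, $j\ge1$, of the eigenvalue equation read
$$s_j=\kappa z_j,\qquad y_j-s_j-s_{j+1}=\kappa y_j,$$
with $s_{m+1}=0$. Thus $z_j=(y_{j-1}+y_j)/(1-\kappa)$. Substitution gives (7), with $\beta_j=2$ for $j<m$ and $\beta_m=1$.

The form is at most $1$ at the unit eigenvector, so $\|x\|$, $\|y\|$ and $\|s\|$ are $O(1/h)$. Hence $z_1=y_0+O(1/h)$ and $y_0=2^{-1/2}+O(1/h)$. Lemma 4.2 completes the proof. ∎

**Lemma 4.4.** Let $S$ be a symmetric integer matrix of order $\nu$ with absolute row sums at most $7$. Let $a,b$ be powers of two. Then $a^2b(7I-S)=B^TB$ for a matrix $B$ with entries in $\{0,\pm a\}$. It has at most $27(\nu+b)$ rows, and at most $14b$ nonzero entries in each row and column.

*Proof.* By diagonal dominance, $7I-S$ is a sum of matrices $vv^T$, where each $v$ is a coordinate vector $e_i$ or has the form $e_i\pm e_j$. Each index occurs in at most $14$ of these vectors. Greedy colouring splits them into at most $27$ classes, each with pairwise disjoint supports.

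Split each class into groups of $b$ vectors, filling the last group with zeros. Let $V$ have one group as its rows, and let $W$ be a Hadamard matrix of order $b$. Then $aWV$ has entries in $\{0,\pm a\}$, and $(aWV)^T(aWV)=a^2bV^TV$. Stack these matrices to obtain $B$. ∎

*Proof of Theorem 4.1.* Let $a$ be the largest power of two with $a\le H$, and $b$ the largest power of four with $b\le d/400$. Put
$$h=a\sqrt b,\qquad m=4\lfloor n/4000\rfloor .$$
For large $d_0$, the number $h$ exceeds any given absolute constant, $h^2\ge(dH)^{1/2}$, and $m\ge n/2000$. Hence, for an absolute $c_1>0$,
$$\eta^m\le h^{-2m^2}\le(dH)^{-c_1n^2}.\tag{9}$$

Expand (8) as $A=A_0+hA_1+h^2A_2$. Each $A_i$ has absolute row sums at most $7$. Each of $1,h,h^2$ can be written as $a'^2b'$ with powers of two $a'\le a$ and $b'\le b$. Three applications of Lemma 4.4 give
$$LI-A=B^TB,\qquad L=7(1+h+h^2)\le8h^2 .$$
Define
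$$M=\begin{pmatrix}0&B^T\\B&0\end{pmatrix}.$$
Its entries are bounded by $H$. It has at most $42b\le d-2$ nonzero entries per row, and its order is at most $82\nu+81b\le n/2$.

The eigenvalues of $M$ are the numbers $\pm\sqrt{L-\lambda_i(A)}$, together with zeros. Thus $\|M\|\le3h$. The least eigenvalue $-\sqrt{L-\theta}$ is separated from the next by at least $h^2/(14\sqrt L)\ge h/40$.

The upper block of the lowest unit eigenvector $u$ of $M$ is $2^{-1/2}$ times that of $A$. By Lemma 4.3,
$$u_{y_j},\ u_{z_{j+1}}=\big(\tfrac12+O(1/h)\big)\eta^j .\tag{10}$$
Take $Q=M\oplus0$ of order $n$, $f=e_{y_m}$ and $r=1$. Then $0<\mu=u_{y_m}\le\eta^m$ and $\|\xi\|\le40/h$. ∎

For large entries, a dense variant comes within a factor $2+o(1)$ of the exponent in (1).

**Proposition 4.5.** For fixed $n\ge3$ and all large $H$, some instance in $\mathcal I(n,n,H)$ has $r=1$, $\lambda_1<0$, $\lambda_2-\lambda_1\asymp H$, $\|\xi\|\le1/2$ and
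$$0<\mu\le C_nH^{-\lfloor n^2/4\rfloor}.$$

*Proof.* Let $p=\lceil n/2\rceil-1$, $m=\lfloor n/2\rfloor$ and $h=\lfloor\sqrt{H/n}\rfloor$. Use the variables $x_1,\dots,x_p,y_0,\dots,y_m$, and put $s_j=y_j+\dots+y_m$ and $x_0=s_0$. Let $A'$ be the matrix of
$$\sum_{i=1}^p(x_{i-1}-hx_i)^2+x_p^2+h^2\sum_{j=1}^ms_j^2 .$$
Its entries are at most $nh^2$ in modulus. As before, its least eigenvalue $\theta$ lies in $(0,h^{-2p}]$. The matrix $A'/h^2$ tends to a positive semidefinite matrix whose kernel is spanned by $e_{y_0}$. So the gap has order $h^2$, and $y_0\to1$ for the lowest unit eigenvector.

Subtracting the rows $y_j$ and $y_{j-1}$ of the eigenvalue equation gives $h^2s_j=\theta(y_j-y_{j-1})$. Since $y_j=s_j-s_{j+1}$, this yields (7) with $\eta=-\theta/h^2$ and $\beta_j\in\{-2,-1\}$. Hence $0<|y_m|\le2h^{-2(p+1)m}$. Take $Q=A'-I$ and $f=e_{y_m}$. ∎

## 5. Perturbation method

Consider an instance in the hard case, and let $U_1$ be any lowest unit eigenvector. For $\alpha\ne0$, let $x_\alpha$ be the global minimizer when $f$ is replaced by $f+\alpha U_1$.

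**Theorem 5.1 (Size of the Perturbation).**

(a) For every hard instance in $\mathcal I(n,d,H)$ and every $\epsilon>0$, the point $x_\alpha$ is within $\epsilon r$ of a global minimizer of $(\mathcal P)$ whenever
$$0<|\alpha|\le(\epsilon/2)^3(2dH)^{-n^2/2}.$$

(b) For $H\ge1$ and $d_0\le d\le n$, there is a hard instance in $\mathcal I(n,d,H)$ with $r=1$ and $0<\lambda_2-\lambda_1\le(dH)^{-cn^2}$ that has the following property. Whenever $|\alpha|\ge(dH)^{-cn^2}$, the point $x_\alpha$ is at distance at least $1/4$ from every global minimizer of $(\mathcal P)$.

Part (a) is a routine Hölder estimate (compare [8]). It is included to show that (b) has the right order.

*Proof.* (a) We may assume that $Q$ is not a multiple of $I$, since otherwise $f=0$ and $x_\alpha$ is a minimizer. Put $\gamma=\lambda_{k+1}-\lambda_1$. For some $\tau>0$,
$$x_\alpha=\xi_\tau+\frac\alpha\tau U_1,\qquad\xi_\tau=(Q-\lambda_1I+\tau I)^{-1}f,\qquad\|x_\alpha\|=r .\tag{11}$$
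Let $\bar x=\xi+\operatorname{sgn}(\alpha)\sqrt{r^2-\|\xi\|^2}\,U_1$ and $E=\|\xi\|^2-\|\xi_\tau\|^2$.

In the eigenbasis, each coordinate of $\xi_\tau$ is that of $\xi$ multiplied by a factor in $[\gamma/(\gamma+\tau),1]$. Thus $E\le2r^2\tau/\gamma$, and (11) gives $E\le\alpha^2/\tau^2$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we also have $\|x_\alpha-\bar x\|^2\le2E$. Therefore
$$\|x_\alpha-\bar x\|^6\le32r^4\alpha^2/\gamma^2 .$$
Now use $r\ge1$ and Proposition 2.1(a).

(b) We need a standard fact. Let $S$ be symmetric, with lowest unit eigenvector $u$ and gap $G$ to the next eigenvalue. Suppose that $\|v\|^2<G$ and $v^Tu\ne0$. The least eigenvalue of $S-vv^T$ is then simple, and is lower than that of $S$ by some $\gamma>0$. Its secular equation reads $1=(v^Tu)^2/\gamma+\delta$ with $0\le\delta\le\|v\|^2/G$. Hence
$$(v^Tu)^2\le\gamma\le\frac{(v^Tu)^2}{1-\|v\|^2/G}.\tag{12}$$

Take $M$ from Section 4, put $l=m/2$ and $v=e_{y_l}+e_{z_{l+1}}$, and let
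$$Q=(M-vv^T)\oplus M\oplus0 .$$
Let $f$ be the vector $e_{y_m}$ of the second block, and $r=1$. The matrix $vv^T$ lies in a zero block of $M$, so the instance belongs to $\mathcal I(n,d,H)$.

The least eigenvalue of $Q$ is simple and belongs to the first block, so $\mu=0$. The next one is the least eigenvalue of the second block. By (10) and (12),
$$\gamma=\lambda_2-\lambda_1=(1+O(1/h))\eta^m,\qquad U_2^T\xi=\frac{u_{y_m}}\gamma=\frac12+O(1/h).$$
The remaining part of $\xi$ has norm at most $40/h$. So the instance is hard, and every minimizer has $U_2$-coordinate $U_2^T\xi$.

By (11), $\tau\ge|\alpha|$. If $|\alpha|\ge2\gamma$, the $U_2$-coordinate of $x_\alpha$ is therefore at most $U_2^T\xi/3$. The distance to any minimizer is then at least $1/3-O(1/h)\ge1/4$. Inequality (9) completes the proof. ∎

These matrices improve both gap bounds quoted from [1], and they are symmetric.

**Corollary 5.2.** The least possible gap between distinct adjacency eigenvalues of a simple graph on $n$ vertices is $n^{-\Theta(n^2)}$. For fixed even $n\ge6$ and large $H$, some symmetric integer matrix of order $n$ with entries bounded by $H$ has
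$$0<\lambda_2-\lambda_1\le C_nH^{-2\lfloor n^2/16\rfloor}.$$

*Proof.* Apply Theorem 5.1(b) with $H=1$, and with both the order and $d$ equal to $\lfloor n/4\rfloor$. Write $Q=Q_+-Q_-$ with symmetric 0–1 matrices $Q_\pm$. The spectrum of
$$S=\begin{pmatrix}Q_+&Q_-\\Q_-&Q_+\end{pmatrix}$$
contains that of $Q$. So does the spectrum of the bipartite graph with biadjacency matrix $S$. Add isolated vertices if needed. The opposite bound is Proposition 2.1(a).

For the second claim, take $A'$ of order $n/2$ from Proposition 4.5. Apply (12) to the second block of $A'\oplus(A'-e_{y_m}e_{y_m}^T)$. ∎

## 6. Canonical primal-dual algorithm

When the existence condition holds, the algorithm of [5] leaves $f$ unchanged and bisects until $|\psi(\sigma)|$ is small. We consider it in exact arithmetic, with $\lambda_1$ known and initial interval $[-\lambda_1,-\lambda_1+\|f\|/r]$.

**Theorem 6.1 (Steps and Precision).** Let $H\ge1$ and $d_0\le d\le n$.

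(a) On every instance in $\mathcal I(n,d,H)$ with $\mu\ne0$, bisection reaches $|\psi|\le\epsilon\le1/2$ in $O(n^2\log(dH)+\log(1/\epsilon))$ steps.

(b) On the instance of Theorem 4.1, it needs $\Omega(n^2\log(dH))$ steps to reach $|\psi|\le1/2$.

(c) Some instance in $\mathcal I(n,d,H)$ with $r=1$ and $\mu\ne0$ has the following property. Every rational $\sigma>-\lambda_1$ with $|\psi(\sigma)|\le1/2$ has denominator at least $(dH)^{cn^2}$.

Part (c) applies to every method that returns such a dual solution as a rational or floating-point number.

*Proof.* (a) By (2), the root satisfies $\bar\tau\ge\mu/r$. The $j$th midpoint therefore has $|\tau/\bar\tau-1|\le\delta:=2^{-j}\|f\|/\mu$. If $\delta\le1/2$, termwise comparison in (2) gives $|\psi|\le6\delta r^2$. Apply Proposition 2.1(a).

(b) If $r=1$ and $\|\xi\|\le1/2$, then (2) shows that
$$|\psi(\sigma)|\le\tfrac12\quad\Longrightarrow\quad0<\tau\le2\mu .\tag{13}$$
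The $j$th midpoint has $\tau\ge2^{-j}$, so $j\ge\log_2(1/(2\mu))$.

(c) Let $l=m/4$ and $M'=M-e_{y_l}e_{y_l}^T$. Consider the two instances with matrices $M\oplus0$ and $M'\oplus0$, both with $f=e_{y_m}$ and $r=1$. Both have gap at least $h/40-1$, so $\|\xi\|\le1/2$. By (10) and (12), their least eigenvalues differ by
$$\gamma=\big(\tfrac14+O(1/h)\big)\eta^{m/2}.$$

Write the least eigenvalue of $M'$ as $-\rho$, and let $w$ be the upper block of its unit eigenvector. Eliminating the lower block gives
$$(A-\rho\,e_{y_l}e_{y_l}^T)w=\theta'w,\qquad\theta'=L-\rho^2\in[\theta-7h\gamma,\theta).$$
Since $\gamma\le\eta^2$ and $\theta\ge h^2\eta/2$, we have $\theta'>0$. Also $w_{y_l}\ne0$, since otherwise $-\rho$ would be an eigenvalue of $M$.

The rows $z_j$ and $y_j$ with $j>l$ are those of $A$. They give (7) for $j>l$, with a parameter $\eta'\in(0,\eta)$. By Lemma 4.2, $0<|w_{y_m}|\le2\eta^{3m/4}$. Thus both margins are positive and less than $\gamma/2$.

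Suppose that $\sigma$ and $\sigma'$ pass the test for the two instances. By (13), $0<\sigma'-\sigma<2\gamma\le\eta^{m/2}$. If both are rational, the product of their denominators exceeds $\eta^{-m/2}$. So for at least one instance, every passing rational has denominator at least $\eta^{-m/4}$. Apply (9). ∎

## 7. Examples

### 7.1 A small-size example

Let
$$Q(t)=\begin{pmatrix}-1&t\\t&1\end{pmatrix},\qquad f(t)=\begin{pmatrix}t\\2\end{pmatrix},\qquad r=2 .$$
The instance at $t=0$ is hard. A lowest eigenvector is $(1+\sqrt{1+t^2},-t)$, so $\mu(t)\sim|t|^3/4$. This is the order $N=3$ of Theorem 3.1. Setting $t=1/T$ and multiplying $Q$ and $f$ by $T$ shows that (1) is sharp over the integers for $n=2$.

### 7.2 A large-size example

Take (8) with $h=5$ and $m=166$, and put $Q=A-I$, $f=e_{y_m}$ and $r=1$. Then $n=499$. In the ordering $x_m,\dots,x_1,y_0,z_1,y_1,\dots,z_m,y_m$, the matrix is pentadiagonal. Its entries are integers of modulus at most $74$, within the range used in [5].

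Lemmas 4.2 and 4.3 give
$$\lambda_2-\lambda_1>3,\qquad\|\xi\|<\tfrac13,\qquad0<\mu\le2\cdot5^{-55112}<10^{-38500}.$$
The existence condition holds. By (13), exact bisection nevertheless needs more than $127{,}000$ steps to reach $|\psi|\le1/2$.

## 8. Concluding remarks

The separation bound for the hard case has the exact exponent along real lines and over suitable real number fields. Over the integers, with $d_0\le d\le n$, the exponent has the right order jointly in the dimension, the sparsity and the size of the entries. In the worst case, the margin, the admissible perturbation and the dual solution each call for order $n^2\log(dH)$ binary places.

These obstructions concern the identification of the hard case, the distance to a minimizer, and the dual variable. They do not apply to accuracy in the objective value, since the perturbation changes the objective by at most $2|\alpha|r$ on the ball.

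The best constant over the integers is not determined here. For fixed $n\ge3$, the exponent of $1/H$ in the least nonzero margin lies between $\lfloor n^2/4\rfloor$ and $n(n+1)/2-1$. The upper value would follow if the line in Theorem 3.1 could be chosen rational.
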